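\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tTh}{\widetilde{\Theta}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\smax}{smax}

\title{What Does a Finite Sum Cost When Most of Its Gradients\\ Vanish at the Solution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regularized empirical risk minimization with $n$ smooth convex losses, each with
infimum zero, and condition number $\kappa\ge n$. We assume that only $k$ of the component
gradients are nonzero at the solution. Accelerated variance reduction, which is optimal for
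general finite sums, spends about $\sqrt{n\kappa}$ gradient queries per digit of accuracy. We
give a reweighting method that spends a fraction $k/n$ of this, as if it had been told which
samples matter, and we determine the price of not being told. For relative accuracy $e^{-\ell}$
with $\ell\gtrsim k+\log\kappa$, the complexity of the problem is
\[
\tTh\big(k(n+\sqrt\kappa)+k\sqrt{\kappa/n}\;\ell\big).
\]
For inverse polynomial accuracy and $\kappa\le n^2$ it is $\tTh(\min\{kn,\sqrt{n\kappa}\})$. The
method does not know $k$, and it needs neither a margin condition nor a bound on the dimension.
The lower bounds hold for all randomized first-order algorithms.
\end{abstract}

\section{Introduction and Motivation}

Our subject is the regularized empirical risk minimization problem
\begin{equation}\label{eq:prob}
\min_{w\in\R^d}\Big\{F(w)=\frac1n\sum_{i=1}^n f_i(w)+\frac\lambda2\|w\|^2\Big\},
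\end{equation}
where every loss $f_i$ is convex and $L$-smooth. Let $w_*$ be the solution and let
$\kappa=L/\lambda$. A \emph{query} returns $f_i(w)$ and $\nabla f_i(w)$ for one index $i$ and one
point $w$, and a \emph{pass} consists of $n$ queries. We count the queries needed to reach
$F(w)-F(w_*)\le\varepsilon$, and we write $\ell=\log(F(0)/\varepsilon)$. We work in the range
$\kappa\ge n$, which begins at the customary choice $\lambda=L/n$. The symbols $\tO$ and $\tTh$
hide powers of $\log\kappa$ and nothing that depends on $\varepsilon$ or $d$.

Stochastic gradient descent (SGD) with a fixed step size converges linearly if the gradient noise
vanishes at the solution \cite{VBS}, and in general it stalls at a noise floor. Variance
reduction \cite{SVRG} removes the floor. Its accelerated versions \cite{LanZhou,Katyusha} use
$\tO(\sqrt{n\kappa}\,\ell)$ queries, and for general finite sums no randomized method does
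substantially better \cite{WS}.

Training problems have more structure than general finite sums. Nguyen, Nguyen, Phan, Kalagnanam
and Scheinberg \cite{NNPKS} measured the component gradients of trained classifiers and found
that the fraction $p$ of very small ones often exceeds $99\%$. They proved that the noise floor of
SGD is then low, so that SGD competes with variance reduction until it reaches that floor. Their
analysis gives no gain below the floor. We ask how much the property they observed is worth to
the best possible algorithm.

Call sample $i$ \emph{active} if $\nabla f_i(w_*)\ne0$, and suppose that $k=(1-p)n$ samples are
active. (Unlike \cite{NNPKS}, we keep the regularizer outside the $f_i$, so that a fitted sample
has gradient zero.) For the squared hinge loss the active samples are the support vectors. They
determine $w_*$, so they cannot be filtered out as outliers are in \cite{SWS,HMR}. If we knew
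them, we could delete all other samples and solve \eqref{eq:prob} with
\[
\tO\big(k\sqrt{\kappa/n}\;\ell\big)=\tO\big((1-p)\sqrt{n\kappa}\;\ell\big)
\]
queries. The question is what it costs to find them.

Several lines of work try to avoid paying for inactive samples. Screening and adaptive sampling
\cite{Ogawa,VLZ} discard or down-weight a sample once its loss is known to be flat near the
solution. Identification theory \cite{NSH,PLS} shows that first-order methods eventually settle
on the active set. In both cases the waiting time depends on a margin of strict inactivity, which
can be arbitrarily small or zero. Exponential reweighting of the losses \cite{CJJS} is
dimension-free, but its complexity is polynomial in $1/\varepsilon$. The closest ancestor of our
method is Clarkson's reweighting algorithm \cite{Clarkson}, which was applied to support vector
machines in \cite{BDW}. It needs no margin. However, it solves randomly sampled subproblems, and
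its analysis requires \emph{every} subproblem to be determined by a few constraints. Its
output-sensitive variant for covering problems \cite{BG} requires bounded VC dimension instead.
We know of no earlier bound in terms of $n$, $k$, $\kappa$ and $\ell$ alone that improves on
$\sqrt{n\kappa}\,\ell$.

An example shows the difficulty. In $\R^{n-1}$ take $\lambda<1/n$ and the $1$-smooth losses
\[
f_i(w)=\tfrac12(1-w_i)_+^2\quad(i<n),\qquad
f_n(w)=\tfrac{n-1}{2}\Big(2-\tfrac1{n-1}\sum_{i<n}w_i\Big)_+^2 .
\]
There are two kinds of subproblem.
\begin{itemize}
\item[(i)] If $f_n$ is included, every coordinate of the solution equals $2/(1+n\lambda)>1$, and
only $f_n$ is active.
\item[(ii)] If $f_n$ is omitted, every included sample is active.
\end{itemize}
So $k=1$ does not restrict the subproblems, and an inactive sample can look important until the
active ones have been found. We therefore keep all samples, give them small weights, and rely on
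the following fact.

\textbf{Main observation.} \emph{At the minimizer of a down-weighted problem, the weighted loss of
all the down-weighted samples is at most the unweighted loss of the active ones among them.
Raising each weight in proportion to its weighted loss therefore finds the active samples in
$O(k\log n)$ rounds, while each round adds at most one unit of total weight.}

Small total weight is what makes the weighted problems cheap to solve. Our contributions are as
follows.
\begin{itemize}
\item We give an algorithm for \eqref{eq:prob} that uses
\[
\tO\big(k(n+\sqrt\kappa)+k\sqrt{\kappa/n}\,(\ell+\sqrt{k\ell})\big)
\]
queries in expectation and certifies its answer. Samples whose loss at $w_*$ is positive but
sufficiently small do not count towards $k$.
\item We prove a lower bound for all randomized algorithms, with no restriction on the query
points. At high accuracy it matches the upper bound for all $n$, $k$ and $\kappa\ge n$. Each
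active sample costs $\tTh(n+\sqrt\kappa)$ queries to find. This is one pass plus the cost of
minimizing a single function with condition number $\kappa$.
\item For $\kappa\le n^2$ and inverse polynomial accuracy, we show that the optimal number of
passes is $\tTh(\min\{k,\sqrt{\kappa/n}\})$. For example, if $\kappa=n^2$ and $k$ is
polylogarithmic, the complexity falls from $n^{3/2}$ to nearly $n$.
\end{itemize}

Section~\ref{sec:upper} presents the algorithms and their guarantees, and
Section~\ref{sec:lower} presents the lower bound. Section~\ref{sec:concl} states what remains
open. All proofs are in the Appendix.

\section{Convergence Analyses of the Reweighting Algorithms}\label{sec:upper}

\begin{defn}
A differentiable function is $M$-smooth if its gradient is $M$-Lipschitz.
\end{defn}

\begin{ass}\label{ass}
Each $f_i:\R^d\to\R$ is convex and $L$-smooth, and $\inf f_i=0$. The constants $L$ and $\lambda$
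are known, and $\kappa=L/\lambda\ge n\ge2$.
\end{ass}

The squared, squared hinge and logistic losses all have infimum zero. Any other known infimum can
be subtracted.

\begin{defn}
For $\tau\ge0$ let $\mathcal S_\tau=\{i: f_i(w_*)>\tau\}$.
\end{defn}

Under Assumption~\ref{ass}, $f_i(w_*)=0$ if and only if $\nabla f_i(w_*)=0$. Hence $\mathcal S_0$
is the set of active samples, and it contains every $\mathcal S_\tau$.

We rescale the problem by setting
\[
h_i=\frac{f_i}{n\lambda},\qquad P=\frac F\lambda=\sum_{i=1}^nh_i+\frac12\|\cdot\|^2,\qquad
P^*=P(w_*),\qquad K=\frac\kappa n,\qquad \Gamma=10\kappa^2 .
\]
Each $h_i$ is $K$-smooth, and $K\ge1$. For weights $u\in[0,1]^n$ define
\[
P_u=\sum_iu_ih_i+\frac12\|\cdot\|^2,\qquad V_u=P-P_u,\qquad
\gap(u,z)=V_u(z)+\frac12\|\nabla P_u(z)\|^2 .
\]
A set $W\subseteq[n]$ in place of $u$ stands for its indicator vector. One pass computes
$\gap(u,z)$, which is an upper bound on $P(z)-P^*$ (Lemma~\ref{lem:gap}).

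Algorithm~\ref{alg:rew} is our weight update.

\begin{algorithm}[h]
\caption{\textsc{Reweight}$(u,z)$}\label{alg:rew}
\begin{algorithmic}
\STATE Let $A=\{i:u_i<1\}$ and $Z=\sum_{i\in A}u_ih_i(z)$.
\STATE If $Z>0$, replace $u_i$ by $\min\{1,\;u_i(1+h_i(z)/Z)\}$ for every $i\in A$.
\STATE Return $u$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:count}
Let $W,S\subseteq[n]$, and let $u^1$ equal $1$ on $W$ and $1/n$ elsewhere. Let $z_1,z_2,\dots$ be
arbitrary points and $u^{t+1}=\textsc{Reweight}(u^t,z_t)$. Then each update raises the total
weight by at most one, and
\[
P_{u^t}(z_t)\ge P_{W\cup S}(z_t)
\]
holds for all but at most $|S|\log_2(2n)$ values of $t$.
\end{lem}

The proof uses the product of the weights as a potential, as in \cite{Littlestone,Clarkson}. The
normalization by $Z$ controls the total weight, which Clarkson controls by random sampling. This
is why we need no assumption on subproblems.

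\subsection{Exact subproblems}

Suppose first that each weighted problem is solved exactly.

\begin{thm}\label{thm:exact}
Let Assumption~\ref{ass} hold and let $k=|\mathcal S_0|$. Start from $u^1=(1/n,\dots,1/n)$, and
set $z_t=\arg\min P_{u^t}$ and $u^{t+1}=\textsc{Reweight}(u^t,z_t)$. Then $\sum_iu^t_i\le t$ for
all $t$, and $z_t=w_*$ for every $t>k\log_2(2n)$.
\end{thm}

The iteration thus reaches the exact solution after a number of rounds that does not depend on
the conditioning, the dimension or any margin.

\subsection{Subproblems solved by gradient queries}

We solve the subproblems with the accelerated variance-reduced method of Jin, Sidford and Tian
\cite{JST}. Let $H=P_u+\frac R2\|\cdot-y\|^2$ with $R\ge0$. Their result
(Lemma~\ref{lem:jst}) yields a routine \textsc{Halve} that turns a point $x$ into a point $x'$
with $\|\nabla H(x')\|\le\frac12\|\nabla H(x)\|$. Its expected number of queries is
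\begin{equation}\label{eq:halve}
\tO\Big(|\{i:u_i>0\}|+\sum_i\sqrt{u_iK/(R+1)}\Big).
\end{equation}

Two changes to the iteration of Theorem~\ref{thm:exact} are needed. First, $R$ rounds of
reweighting can raise the total weight by $R$, which makes \eqref{eq:halve} too large.
Algorithm~\ref{alg:search} offsets this with a proximal term of strength $R$. Second, the active
samples may become visible at very different accuracies. Algorithm~\ref{alg:main} therefore keeps
a working set $W$ of samples known to be active. It optimizes over $W$ alone until the other
samples dominate the gap, and only then starts a search with fresh weights.

\begin{algorithm}[h]
\caption{\textsc{Search}$(W,z,\Delta,R)$}\label{alg:search}
\begin{algorithmic}
\STATE Set $u_i=1$ for $i\in W$ and $u_i=1/n$ otherwise. Set $b=\lceil4\log_2\Gamma\rceil$.
\FOR{each of $b$ blocks}
\STATE Set $z_0=z$.
\FOR{$t=1,\dots,8R$}
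\STATE Let $H_t=P_u+\frac R2\|\cdot-z_{t-1}\|^2$.
\STATE Starting at $z_{t-1}$, apply \textsc{Halve} to $H_t$ until the current point $z_t$ has
$\|\nabla H_t(z_t)\|^2\le\Delta/\Gamma^4$.
\STATE Set $u=\textsc{Reweight}(u,z_t)$.
\ENDFOR
\STATE Set $z=\frac1{8R}\sum_{t=1}^{8R}z_t$.
\ENDFOR
\STATE Return $(u,z)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Working set method with reweighted search}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Initialize} $\delta=\varepsilon/\lambda$, $W=\emptyset$, $z=0$.
\LOOP
\WHILE{$\gap(W,z)>\delta$ and $4\kappa\|\nabla P_W(z)\|^2>V_W(z)$}
\STATE Update $z$ by applying \textsc{Halve} to $P_W$ a total of $\lceil n/(|W|\sqrt K)\rceil$
times.
\ENDWHILE
\STATE Set $\Delta=\gap(W,z)$. If $\Delta\le\delta$, return $(z,W)$.
\STATE For $R=1,2,4,\dots$ compute $(u,y)=\textsc{Search}(W,z,\Delta,R)$, until
$\gap(u,y)\le\Delta/\Gamma^2$.
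\STATE Set $z=y$ and add to $W$ every $i$ with $h_i(y)>4K\Delta/\Gamma^2$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass} hold and let $\ell=\log(F(0)/\varepsilon)\ge1$. Put
$\tau=\varepsilon/\Gamma^5$ and let $k\ge\max\{1,|\mathcal S_\tau|\}$. With probability one,
Algorithm~\ref{alg:main} stops and returns $(z,W)$ with
\[
F(z)-F(w_*)\le\varepsilon,\qquad \mathcal S_{n\varepsilon}\subseteq W\subseteq\mathcal S_\tau .
\]
Its expected number of queries is
\[
\tO\Big(k(n+\sqrt\kappa)+k\sqrt{\kappa/n}\,\big(\ell+\sqrt{k\ell}\big)\Big).
\]
\end{thm}

In terms of the fraction of vanishing gradients, the theorem reads as follows.

\begin{cor}\label{cor:upper}
Suppose that $\nabla f_i(w_*)=0$ for all but $k=(1-p)n\ge1$ indices. If $\ell\ge k$ or
$k\ell\le n$, and in particular at every accuracy if $k\le\sqrt n$, Algorithm~\ref{alg:main} uses
\[
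\tO\big(k(n+\sqrt\kappa)+(1-p)\sqrt{n\kappa}\;\ell\big)
\]
queries in expectation. It never puts an inactive sample in $W$. It returns exactly the active
set once $n\varepsilon$ is below the smallest positive loss at $w_*$.
\end{cor}

The second term is the cost of the problem with the inactive samples deleted. The first term does
not depend on the accuracy. Replacing \textsc{Search} by an accelerated solve of the full problem
would raise the first term to $k\sqrt{n\kappa}$.

Theorem~\ref{thm:upper} also covers losses that never vanish. For the logistic loss with unit
feature vectors, $f_i(w)\le2\|\nabla f_i(w)\|$ whenever $\|\nabla f_i(w)\|\le\frac12$. So for
$\tau\le1$ it is enough to count the samples with $\|\nabla f_i(w_*)\|>\tau/2$.

\section{Lower Bounds}\label{sec:lower}

Consider all problems, in all dimensions, that satisfy Assumption~\ref{ass} and have at most $k$
active samples. Let $T(n,k,\kappa,\ell)$ be the least number of queries with which a randomized
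algorithm can find, on each of them and with probability at least $2/3$, a point with
$F(w)-F(w_*)\le e^{-\ell}F(0)$. The algorithm may know $k$, query any point, and use unlimited
computation.

\begin{thm}\label{thm:lower}
Let $\kappa\ge n\ge2$, $1\le k\le n$ and $\ell\ge100+2\log\kappa$. Then
\[
T(n,k,\kappa,\ell)=\Omega\Big(n\min\big\{k,\sqrt{\kappa/n}\;\ell\big\}
+k\sqrt{\kappa/n}\;\ell+\min\{k,\ell\}\sqrt\kappa\Big),
\]
with an absolute implied constant.
\end{thm}

The first two terms come from a chain of the kind used in \cite{Nesterov}. As in \cite{WS,CJJS},
its links have flat regions and are spread over the components. The third term needs a new
construction. Every sample carries a chain of length about $\sqrt\kappa/n$, and the chains cannot
be told apart until they have been followed to the end. One of them belongs to an active sample.
It ends in a term that moves the solution to a point where all the other chains have zero loss,
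and it opens a new set of $n$ chains at the next scale.

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} give our main conclusion.

\begin{cor}\label{cor:tight}
Under the conditions of Theorem~\ref{thm:lower}, $T=T(n,k,\kappa,\ell)$ satisfies the following.
\begin{itemize}
\item[(a)] If $\ell\ge k$, then $T=\tTh\big(k(n+\sqrt\kappa)+k\sqrt{\kappa/n}\;\ell\big)$.
\item[(b)] If $\kappa\le n^2$ and $k\le\sqrt n$, then
$T=\tTh\big(\min\{kn+k\sqrt{\kappa/n}\;\ell,\ \sqrt{n\kappa}\;\ell\}\big)$.
\item[(c)] If $\kappa\le n^2$ and $\ell=O(\log\kappa)$, then
$T=\tTh\big(\min\{kn,\sqrt{n\kappa}\}\big)$.
\end{itemize}
\end{cor}

By (a), vanishing gradients are eventually worth the full factor $1-p$, up to logarithms. By (c),
at moderate accuracy and for $\kappa\le n^2$ they help in the worst case only when $k$ is below
about $\sqrt{\kappa/n}$.

\section{Conclusions}\label{sec:concl}

The property observed in \cite{NNPKS} lowers the complexity of finite-sum minimization below the
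optimal rate for general finite sums. The cost per digit becomes that of the active samples
alone. Finding those samples costs $\tTh(n+\sqrt\kappa)$ queries each, whatever the dimension and
however close the other samples are to being active.

Our bounds do not match everywhere. When $\ell<k$, there can be a gap if $\kappa>n^2$ or if
$k\ell>n$. The algorithm uses the infima of the losses, and we have not determined the complexity
when these are unknown. We have not optimized the logarithmic factors or the polynomial in the
threshold $\tau$, and we make no claim about practical performance or nonconvex losses.

\clearpage
\section*{Appendix}

Throughout the Appendix we write
\[
w_u=\arg\min P_u,\qquad G_u=P^*-\min P_u,\qquad \phi_u=V_u(w_*).
\]
Since the losses are nonnegative, $G_u$ and $\phi_u$ are nonnegative and nonincreasing in $u$.

\section*{Useful Lemmas}

\begin{lem}[standard, see \cite{Nesterov}]\label{lem:std}
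If $h\ge0$ is $M$-smooth, then $\|\nabla h\|^2\le2Mh$, and hence $\sqrt h$ is
$\sqrt{M/2}$-Lipschitz. If $H$ is differentiable and $\sigma$-strongly convex with minimizer
$x_H$, then
\[
\frac\sigma2\|x-x_H\|^2\le H(x)-H(x_H)\le\frac1{2\sigma}\|\nabla H(x)\|^2 .
\]
\end{lem}

\begin{lem}[\cite{JST}]\label{lem:jst}
Let $H=\sum_{i=1}^mg_i+\frac\sigma2\|\cdot-c\|^2$, where $g_i$ is convex and $L_i$-smooth, and let
$N=m+\sum_i\sqrt{L_i/\sigma}$. Given $x$, a bound $\epsilon_0\ge H(x)-\min H$ and
$0<\epsilon\le\epsilon_0/2$, a randomized method returns $x'$ with $\E H(x')-\min H\le\epsilon$
using $O(N\log(N\epsilon_0/\epsilon))$ component gradients.
\end{lem}

To obtain \textsc{Halve}, apply Lemma~\ref{lem:jst} to the terms $u_ih_i$ with $u_i>0$, taking
$\sigma=R+1$, $\epsilon_0=\|\nabla H(x)\|^2/(2\sigma)$ and $\epsilon=\epsilon_0/(8(1+\kappa))$.
(If $\nabla H(x)=0$, return $x$.) The function $H$ is $\sigma(1+\kappa)$-smooth, so
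$\E\|\nabla H(x')\|^2\le\frac18\|\nabla H(x)\|^2$. By Markov's inequality the gradient norm is
halved with probability at least $1/2$. Compute $\nabla H(x')$ and try again from $x$ if it is
not. This gives \eqref{eq:halve}.

\begin{lem}\label{lem:gap}
For every $u\in[0,1]^n$ and every $z$:
\begin{itemize}
\item[(i)] $\frac12\|w_u-w_*\|^2\le G_u-\phi_u\le\kappa\phi_u$;
\item[(ii)] $P(z)-P^*+G_u\le\gap(u,z)\le\Gamma\big(\phi_u+\frac12\|z-w_*\|^2\big)$;
\item[(iii)] if $4\kappa\|\nabla P_u(z)\|^2\le V_u(z)$, then $\gap(u,z)\le\Gamma\phi_u$.
\end{itemize}
\end{lem}

\begin{proof}
The function $V_u$ is nonnegative and $\kappa$-smooth, and
$\nabla P_u(w_*)=-\nabla V_u(w_*)$. Hence $\|\nabla P_u(w_*)\|^2\le2\kappa\phi_u$. Also
$P_u(w_*)-\min P_u=G_u-\phi_u$. Now (i) follows from the $1$-strong convexity of $P_u$.

The left side of (ii) equals $V_u(z)+P_u(z)-\min P_u$, so the first inequality follows from
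Lemma~\ref{lem:std}. With $r=\|z-w_*\|$, the same lemma and the smoothness of $P_u$ give
\begin{equation}\label{eq:V}
V_u(z)\le2\phi_u+\kappa r^2,\qquad
\tfrac12\|\nabla P_u(z)\|^2\le2\kappa\phi_u+(1+\kappa)^2r^2 .
\end{equation}
Adding these and using $\kappa\ge2$ proves the second inequality.

For (iii), note that
$r^2\le2\|z-w_u\|^2+2\|w_u-w_*\|^2\le2\|\nabla P_u(z)\|^2+4\kappa\phi_u$. By \eqref{eq:V} and the
hypothesis, $V_u(z)\le(2+4\kappa^2)\phi_u+\frac12V_u(z)$. Thus $V_u(z)\le9\kappa^2\phi_u$, and
$\gap(u,z)\le(1+\frac1{8\kappa})V_u(z)\le\Gamma\phi_u$.
\end{proof}

\begin{lem}\label{lem:search}
Let $\Delta=\gap(W,z)>0$ and $S=\{i\notin W:h_i(w_*)>\Delta/\Gamma^5\}$. For every integer
$R\ge1$, the expected number of queries of $\textsc{Search}(W,z,\Delta,R)$ is
\[
\tO\big(R(n+\sqrt\kappa)+|W|\sqrt{KR}\big).
\]
If $R\ge|S|\log_2(2n)$, then its output $(u,y)$ satisfies $\gap(u,y)\le\Delta/\Gamma^2$.
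\end{lem}

\begin{proof}
Put $\zeta=\Delta/\Gamma^4$. By Lemma~\ref{lem:gap}(ii), the input satisfies
\begin{equation}\label{eq:init}
\tfrac12\|z-w_*\|^2+G_W\le\Delta .
\end{equation}
All weights that occur equal $1$ on $W$, so they satisfy $\phi_u\le G_u\le G_W\le\Delta$.

Let $u^t$ be the weights that define $H_t$. This function is $(R+1)$-strongly convex,
$H_t(z_t)\ge P_{u^t}(z_t)$, and
$\nabla H_t(z_t)^\top(x-z_t)\ge-\zeta-\frac14\|x-z_t\|^2$. Therefore, for every $x$,
\begin{equation}\label{eq:prox}
\Big(\frac R2+\frac14\Big)\|z_t-x\|^2\le\frac R2\|z_{t-1}-x\|^2+P_{u^t}(x)-P_{u^t}(z_t)+\zeta .
\end{equation}

\emph{Cost.} Take $x=w_*$ in \eqref{eq:prox}. The last three terms add up to at most
$G_{u^t}+\zeta\le2\Delta$. By induction from \eqref{eq:init}, every iterate and every block average
is within squared distance $8\Delta$ of $w_*$. Lemma~\ref{lem:gap}(ii) then gives
\[
\|\nabla H_t(z_{t-1})\|^2\le2\gap(u^t,z_{t-1})\le10\Gamma\Delta .
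\]
So each round calls \textsc{Halve} $O(\log\kappa)$ times. There are $8Rb$ rounds, so by
Lemma~\ref{lem:count} the total weight outside $W$ never exceeds $1+8Rb\le9Rb$. By the
Cauchy--Schwarz inequality,
\[
\sum_i\sqrt{u_iK/(R+1)}\le|W|\sqrt{K/R}+3\sqrt{b\kappa}.
\]
Insert this in \eqref{eq:halve}, add one pass for \textsc{Reweight}, and multiply by $8Rb$. This
proves the bound on the cost.

\emph{Accuracy.} Assume $R\ge|S|\log_2(2n)$. Lemma~\ref{lem:gap}(i) gives
$G_{W\cup S}\le(1+\kappa)n\Delta/\Gamma^5\le\zeta$. By Lemma~\ref{lem:count}, all but at most $R$
rounds therefore satisfy
\begin{equation}\label{eq:regular}
P_{u^t}(z_t)\ge P^*-\zeta .
\end{equation}
Define the potential
\[
\Phi(u,z)=G_u+\tfrac14\|z-w_u\|^2 .
\]
Consider a block that starts at $(u,z_0)$ and ends at $(u',z')$. Within it $u\le u^t\le u'$. Hence
$P_{u^t}(w_{u'})\le P^*-G_{u'}$ and $P_{u^t}(z_t)\ge P^*-G_u$ in every round. Sum \eqref{eq:prox}
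over the block with $x=w_{u'}$, using \eqref{eq:regular} wherever it holds. This gives
\begin{equation}\label{eq:block}
8R\,G_{u'}+\frac14\sum_{t=1}^{8R}\|z_t-w_{u'}\|^2\le\frac R2\|z_0-w_{u'}\|^2+R\,G_u+16R\zeta .
\end{equation}
Moreover $\frac12\|w_{u'}-w_u\|^2\le P_u(w_{u'})-\min P_u\le G_u$, so
$\|z_0-w_{u'}\|^2\le2\|z_0-w_u\|^2+4G_u$. The right side of \eqref{eq:block} is thus at most
$4R\,\Phi(u,z_0)+16R\zeta$. Dividing by $8R$ and using the convexity of the squared norm,
\[
\Phi(u',z')\le\tfrac12\Phi(u,z_0)+2\zeta .
\]
Initially $\Phi\le2G_u+\frac12\|z-w_*\|^2\le2\Delta$, by Lemma~\ref{lem:gap}(i) and
\eqref{eq:init}. After $b$ blocks, $\Phi\le2^{1-b}\Delta+4\zeta\le6\zeta$. For the output $(u,y)$,
Lemma~\ref{lem:gap} gives
\[
\gap(u,y)\le\Gamma\big(\phi_u+\|w_u-w_*\|^2+\|y-w_u\|^2\big)\le4\Gamma\,\Phi(u,y)
\le24\Delta/\Gamma^3\le\Delta/\Gamma^2 ,
\]
where the last step uses $\Gamma\ge40$.
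\end{proof}

The lower bound uses a smooth maximum. Let $\omega(\theta)=\theta^2+\frac14$ for
$|\theta|\le\frac12$ and $\omega(\theta)=|\theta|$ otherwise. For $a,b\ge0$ define
\[
\smax(a,b)=\frac{a+b}2\Big(1+\omega\Big(\frac{a-b}{a+b}\Big)\Big),\qquad\smax(0,0)=0 .
\]

\begin{lem}\label{lem:smax}
Let $a,b:\R^d\to[0,\infty)$ be convex, and $M_a$-smooth and $M_b$-smooth respectively. Then
$\smax(a,b)$ is nonnegative, convex and $6(M_a+M_b)$-smooth. Its value and gradient at a point
depend only on those of $a$ and $b$. They equal those of $b$ where $b\ge3a$, and those of $a$
where $a\ge3b$.
\end{lem}

\begin{proof}
As a function of two numbers, $\smax$ is the perspective of a convex function composed with a
linear map, so it is convex. With $\theta=(a-b)/(a+b)$, its partial derivatives are $\pi(\theta)$
and $\pi(-\theta)$. Here $\pi(\theta)=\frac58+\theta-\frac12\theta^2$ for $|\theta|\le\frac12$,
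$\pi=0$ to the left of this interval, and $\pi=1$ to the right. Since $0\le\pi\le1$, the
composition is convex and lies between $0$ and $a+b$. Its gradient is
$\pi(\theta)\nabla a+\pi(-\theta)\nabla b$ where $a+b>0$. Where $a+b=0$ its gradient is zero, as
are $\nabla a$ and $\nabla b$. This proves the last two claims and shows that the gradient is
continuous.

On the open set $\{a+b>0\}$ the gradient is locally Lipschitz. Almost everywhere there, its
derivative is
\[
\pi(\theta)\nabla^2a+\pi(-\theta)\nabla^2b+\mathbf 1_{\{|\theta|<1/2\}}\frac{vv^\top}{a+b},
\qquad v=(1-\theta)\nabla a-(1+\theta)\nabla b .
\]
For $|\theta|<\frac12$, Lemma~\ref{lem:std} and the Cauchy--Schwarz inequality give
$\|v\|^2\le\frac92(M_a+M_b)(a+b)$. So the derivative has norm at most $\frac{11}2(M_a+M_b)$. The
gradient vanishes on the closed convex set $\{a+b=0\}$, so this Lipschitz bound holds along every
segment.
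\end{proof}

\section*{Proof of Lemma~\ref{lem:count}}

\begin{proof}
Fix a round and drop the index $t$. If $Z=0$ nothing changes. Otherwise the total weight grows by
at most $\sum_{i\in A}u_ih_i(z)/Z=1$.

Since $W\cap A=\emptyset$ and the losses are nonnegative,
\[
P_u(z)=\tfrac12\|z\|^2+\sum_{i\notin A}h_i(z)+Z,\qquad
P_{W\cup S}(z)\le\tfrac12\|z\|^2+\sum_{i\notin A}h_i(z)+\sum_{i\in S\cap A}h_i(z).
\]
Suppose that $P_u(z)<P_{W\cup S}(z)$. Then $\sum_{i\in S\cap A}h_i(z)>Z$, and $Z>0$ because all
weights are positive. In such a round, either some weight in $S\cap A$ reaches $1$, or
$\prod_{i\in S}u_i$ is multiplied by
\[
\prod_{i\in S\cap A}\big(1+h_i(z)/Z\big)\ge1+\sum_{i\in S\cap A}h_i(z)/Z>2 .
\]
The first event happens at most $|S|$ times. The product never decreases and stays in
$[n^{-|S|},1]$, so the second happens at most $|S|\log_2n$ times.
\end{proof}

\section*{Proof of Theorem~\ref{thm:exact}}

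\begin{proof}
Let $S=\mathcal S_0$. The other losses have zero value and gradient at $w_*$, so
$\min P_S=P_S(w_*)=P^*$. Apply Lemma~\ref{lem:count} with $W=\emptyset$. It gives the bound on the
total weight, and a round $t\le\lfloor k\log_2(2n)\rfloor+1$ with
$\min P_{u^t}=P_{u^t}(z_t)\ge P_S(z_t)\ge P^*$. Thus $G_{u^t}=0$. The same holds in all later
rounds, because the weights do not decrease. Lemma~\ref{lem:gap}(i) gives $z_t=w_*$ in each of
these rounds.
\end{proof}

\section*{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Number the iterations of the outer loop by $s=1,2,\dots$. Let $W_s$ and $\Delta_s$ be the values
of $W$ and $\Delta$ at the return test, and let $\phi_s=\phi_{W_s}$. Let $E$ be the number of
iterations that go on to a search. Note that $h_i(w_*)>\delta/\Gamma^5$ implies
$i\in\mathcal S_\tau$.

\emph{Step 1: the effect of one iteration.} Suppose that iteration $s$ goes on to a search. Then
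$\Delta_s>\delta$, and the while loop ended with $4\kappa\|\nabla P_{W_s}(z)\|^2\le V_{W_s}(z)$.
By Lemma~\ref{lem:gap},
\begin{equation}\label{eq:scale}
\phi_s\le\Delta_s\le\Gamma\phi_s .
\end{equation}
Put $\gamma=\Delta_s/\Gamma^2$. By Lemma~\ref{lem:search} the doubling of $R$ stops. The accepted
point satisfies $\frac12\|y-w_*\|^2\le P(y)-P^*\le\gamma$, so Lemma~\ref{lem:std} gives
\[
\big|\sqrt{h_i(y)}-\sqrt{h_i(w_*)}\big|\le\sqrt{K\gamma}\qquad\text{for all }i.
\]
Every index added to $W$ thus has $h_i(w_*)>K\gamma>\delta/\Gamma^5$. Hence
$W\subseteq\mathcal S_\tau$ and $|W|\le k$ at all times. Every index left outside $W$ has
$h_i(w_*)\le9K\gamma$. Since $18\kappa\le\Gamma$, \eqref{eq:scale} and Lemma~\ref{lem:gap}(ii)
yield
\begin{equation}\label{eq:next}
\phi_{s+1}\le9\kappa\gamma\le\tfrac12\phi_s,\qquad
\gap(W_{s+1},y)\le\Gamma(9\kappa+1)\gamma\le\Delta_s\le\Gamma\phi_s .
\end{equation}
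In particular $W$ grows strictly. Also $\delta/\Gamma<\phi_s\le P^*\le P(0)=e^\ell\delta$.
Therefore
\begin{equation}\label{eq:E}
E\le k\qquad\text{and}\qquad E=O(\ell+\log\kappa).
\end{equation}

\emph{Step 2: the cost of the searches.} For $s\le E$ let
$S_s=\{i\notin W_s:h_i(w_*)>\Delta_s/\Gamma^5\}\subseteq\mathcal S_\tau$. This set is nonempty,
because some $i\notin W_s$ has $h_i(w_*)\ge\phi_s/n\ge\Delta_s/(n\Gamma)$. If $i\in S_s$, then
\[
\phi_s/\Gamma^5<h_i(w_*)\le\phi_s .
\]
Since $\phi_s$ at least halves in each iteration, each index lies in $O(\log\kappa)$ of the sets
$S_s$. Thus $\sum_s|S_s|=\tO(k)$.

By Lemma~\ref{lem:search}, the doubling in iteration $s$ stops with $R\le2|S_s|\log_2(2n)$. Its
expected cost, including the gap tests and the update of $W$, is
$\tO(|S_s|(n+\sqrt\kappa)+k\sqrt{K|S_s|})$. By the Cauchy--Schwarz inequality and \eqref{eq:E},
$\sum_s\sqrt{|S_s|}=\tO(\sqrt{k\ell})$. The total is
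\[
\tO\big(k(n+\sqrt\kappa)+k\sqrt K\sqrt{k\ell}\big).
\]

\emph{Step 3: the cost of the while loops.} For $s=1$ we have $\nabla P_\emptyset(0)=0$, so the
body of the loop is not executed. Let $2\le s\le E+1$, so that $W_s\ne\emptyset$. By
\eqref{eq:next}, the loop starts with $\|\nabla P_{W_s}(z)\|^2\le2\Gamma\phi_{s-1}$. If the loop
condition holds after $j$ calls of \textsc{Halve}, then
\[
\max\{\phi_s,\delta\}\le\gap(W_s,z)\le5\kappa\|\nabla P_{W_s}(z)\|^2
\le10\kappa\Gamma\phi_{s-1}4^{-j}.
\]
So the loop ends, and all executions of its body except the last make at most
\[
j_s=\log_4\frac{10\kappa\Gamma\phi_{s-1}}{\max\{\phi_s,\delta\}}
\]
calls in total. These numbers are nonnegative, and telescoping gives
$\sum_sj_s=O(\ell+E\log\kappa)=\tO(\ell)$.

By \eqref{eq:halve}, one call costs $\tO(|W_s|\sqrt K)$ queries in expectation. The test after
each execution of the body costs one pass, which is at most $|W_s|\sqrt K$ queries per call. The
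first test and the last execution together cost $\tO(n+k\sqrt K)$. By \eqref{eq:E}, the total
over all iterations is $\tO(kn+k\sqrt K\,\ell)$.

All the bounds on numbers of calls hold for every outcome of the randomness, and
\eqref{eq:halve} holds conditionally on the past. Adding Steps 2 and 3 therefore bounds the
expected number of queries, and the algorithm stops with probability one.

\emph{Step 4: the output.} On return, Lemma~\ref{lem:gap} gives
$P(z)-P^*+\phi_W\le\gap(W,z)\le\delta$. Hence $F(z)-F(w_*)\le\varepsilon$, and
$f_i(w_*)\le n\lambda\delta=n\varepsilon$ for every $i\notin W$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We construct random convex $K$-smooth functions $h_i$ with infimum zero, and set
$f_i=n\lambda h_i$. The construction has $J$ levels of depth $D$, a ratio $\rho\in(0,1)$ and a
pool size $m\le n$. The \emph{owners} $o_1,\dots,o_J$ are independent and uniform on $[m]$. There
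are two versions.
\begin{itemize}
\item \emph{Plain.} Here $D=1$ and $\log(1/\rho)=25/\sqrt K$. At level $j$ only sample $o_j$ has
a branch.
\item \emph{With decoys.} Here $m=n$, $D=\lfloor\sqrt{K/(50000n)}\rfloor$ and $\rho=2^{-1/D}$. We
use this version only when $D\ge1$. At each level every sample has a branch.
\end{itemize}

\emph{Step 1: the functions.} A branch is a path of $D$ nodes. Each branch of level $1$ is
attached to a root. Each branch of level $j+1$ is attached to the last node of the branch of $o_j$
at level $j$. The owners' branches form the \emph{main path} $v_1,\dots,v_N$, where $N=JD$. The
other nodes are \emph{decoys}. Let $Q$ be the number of nodes other than the root. We identify
these nodes with coordinates of $\R^d$ through a uniformly random injection, independent of the
owners. The root has the constant value $x_{\rm root}=1$.

Let $v$ be a node at distance $r$ from the root, with parent $v'$, on a branch of sample $i$. It
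contributes to sample $i$ the \emph{link}
\[
\frac{K_r}2\,(x_{v'}-x_v-c_r)_+^2,\qquad c_r=\tfrac12(1-\rho)\rho^{r-1},
\]
where $K_r$ is defined in Step 2. Put $c=\frac17\min\{c_N,\rho^N\}$.

In the version with decoys, level $j$ has $M=(n-1)D$ decoys. Let $\bar x_j$ be the mean of their
coordinates, and let $y_j=2^{-(j-1)}$. Define
\[
a_j(x)=\frac M2\big(6x_{v_{jD}}-\bar x_j-y_j\big)_+^2,\qquad
b_j(x)=\frac32\sum_{v\text{ in level }j}(-x_v-c)_+^2 .
\]
Sample $o_j$ receives the term $\smax(a_j,b_j)$, and every other sample receives $b_j$. The term
$a_j$ will make the decoy branches inactive at the solution. The term $b_j$ hides $a_j$. Indeed,
$7c\le y_j$, so Jensen's inequality shows that
\begin{equation}\label{eq:hide}
|x_{v_{jD}}|\le c\quad\Longrightarrow\quad
a_j(x)\le\frac M2(-\bar x_j-c)_+^2\le\frac13b_j(x).
\end{equation}

Let $h_i^0$ be the sum of all terms of sample $i$. It is convex and nonnegative. All the $h_i^0$
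vanish at the point $x^0$ that equals $1$ on the main path, $6$ on the decoys and $0$ elsewhere.

\emph{Step 2: the solution.} Let $x^*$ equal $\rho^r$ at $v_r$, $y_j$ on the decoys of level $j$,
and $0$ elsewhere. Set
\[
t_r=\sum_{r'=r}^N\rho^{r'}+\sum_{j\le J:\ jD\ge r}6My_j,\qquad K_r=t_r/c_r,\qquad t_{N+1}=0,
\]
where the second sum is omitted in the plain version.

At $x^*$, the link into $v_r$ has argument $c_r$. So its derivative is $-t_r$ in $x_{v_r}$ and,
for $r\ge2$, $+t_r$ in $x_{v_{r-1}}$. All decoy links and all $b_j$ vanish near $x^*$. The
argument of $a_j$ is $y_j$. So $\smax(a_j,b_j)$ has derivative $6My_j$ in $x_{v_{jD}}$ and $-y_j$
in each decoy of level $j$. By the definition of $t_r$, these derivatives add up to $-x^*$. Hence
$x^*$ minimizes $\sum_ih_i^0+\frac12\|\cdot\|^2$, and only the owners have nonzero gradient there.
There are at most $\min\{m,J\}$ distinct owners.

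\emph{Step 3: smoothness and distant queries.} Each coordinate occurs in at most two links of one
sample. So the links of a sample add up to a $4\max_rK_r$-smooth function.

In the plain version, $K_r\le2\rho/(1-\rho)^2\le2/\log^2(1/\rho)=2K/625$. Thus $h_i^0$ is
$K_0$-smooth with $K_0=8K/625$.

With decoys, $1-\rho\ge1/(2D)$, and $y_j\le2\rho^{r-1}$ when $v_r$ is in level $j$. Therefore
\[
K_r\le\frac2{(1-\rho)^2}+\frac{48M}{1-\rho}\le96nD^2 .
\]
The function $a_j$ is $(36M+1)$-smooth and $b_j$ is $3$-smooth. For different $j$ they involve
disjoint coordinates. By Lemma~\ref{lem:smax} they add at most $240M$ to the smoothness constant.
Thus $h_i^0$ is $K_0$-smooth with $K_0=624nD^2$.

In both versions $78K_0\le K$. Let $B=7\sqrt Q$, which exceeds $\|x^0\|$ and $\|x^*\|$, and define
\[
q(x)=6K_0(\|x\|-B)_+^2,\qquad h_i=\smax(h_i^0,q).
\]
The function $q$ is convex and $12K_0$-smooth. By Lemma~\ref{lem:smax}, $h_i$ is nonnegative,
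convex and $K$-smooth, and it agrees with $h_i^0$ on the ball of radius $B$. So $\inf h_i=0$, the
solution is $w_*=x^*$, and at most $\min\{m,J\}$ samples are active. For $\|x\|\ge3B$,
\[
h_i^0(x)\le\tfrac{K_0}2\|x-x^0\|^2\le\tfrac{K_0}2(\|x\|+B)^2\le\tfrac13q(x).
\]
A query at such a point returns the value and gradient of $q$, whatever the instance. Finally,
only the links at the root are nonzero at the origin, so $P(0)\le nK/2=\kappa/2$.

\emph{Step 4: an idealized oracle.} Fix the random bits of the algorithm. We first run it against
an oracle that keeps a current level $j$, initially $1$. At the start the coordinates of all nodes
are \emph{hidden}. On a query $(i,x)$ the oracle does the following.
\begin{enumerate}
\item If sample $i$ has a branch with a hidden node at level $j$, it reveals the coordinate of the
first such node.
\item If this is the $D$-th query to $i$ during level $j$, we say that $i$ is \emph{tested}, and
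the oracle announces whether $i=o_j$. If so, it reveals all of level $j$, and that level ends.
\item If $\|x\|\ge3B$, it answers with $q$. Otherwise it answers with the function obtained from
$h_i$ by deleting every link, every summand of a $b_{j'}$ and every $a_{j'}$ that involves a node
that is still hidden.
\end{enumerate}
The answer in item 3 is determined by what has been revealed and announced. Given that
information, the current owner is uniform on the untested indices in $[m]$. The hidden nodes are
placed by a uniformly random injection into the unused coordinates.

Call $x$ \emph{lucky} if $\|x\|<3B$ and $|x_v|>c$ for some node $v$ that is hidden when $x$ is
chosen. We claim that the answer to a query that is not lucky is the true answer. This is clear
if $\|x\|\ge3B$. Otherwise consider the three kinds of deleted terms.
\begin{itemize}
\item For a deleted link into $v$, the parent of $v$ was hidden before the query, since otherwise
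item 1 would have revealed $v$. The argument of the link is therefore at most $2c-c_r<0$.
\item A deleted summand of $b_{j'}$ has $-x_v-c\le0$, so its value and gradient are zero.
\item If $a_{j'}$ is deleted, then level $j'$ has not ended, so $v_{j'D}$ is hidden. By
\eqref{eq:hide} and Lemma~\ref{lem:smax}, $\smax(a_{j'},b_{j'})$ has the value and gradient of
$b_{j'}$.
\end{itemize}
This proves the claim.

A point of norm less than $3B$ has at most $9B^2/c^2$ coordinates that exceed $c$ in absolute
value. So each query, and likewise the output, is lucky with conditional probability at most
$9QB^2/(c^2(d-Q))$. Suppose that the algorithm makes fewer than $mDJ/4$ queries. The numbers $Q$,
$B$ and $c$ do not depend on $d$. For large $d$, the probability that some query or the output is
lucky is then at most $1/10$. Outside this event, the true and idealized runs coincide.

\emph{Step 5: counting queries.} Extend the idealized run in any way until all levels end. Given
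the earlier levels, the number of indices tested during a level is uniform on $[m]$. Each test
takes $D$ queries. So with conditional probability at least $1/2$, the level takes at least
$mD/2$ queries. A binomial variable with parameters $(J,1/2)$ is at least $J/2$ with probability
at least $1/2$. Hence, with probability at least $1/2$, the levels take at least $mDJ/4$ queries
in total, and $v_N$ is still hidden when the algorithm stops.

It follows that with probability at least $2/5$, the true output $\hat x$ has
$|\hat x_{v_N}|\le c$ or $\|\hat x\|\ge3B$. In both cases $\|\hat x-x^*\|\ge\rho^N/2$. Suppose
that
\begin{equation}\label{eq:len}
N\log(1/\rho)\le\ell/4 .
\end{equation}
Since $e^{\ell/2}>4\kappa$, we obtain
\[
P(\hat x)-P^*\ge\tfrac18\rho^{2N}\ge\tfrac18e^{-\ell/2}>\tfrac\kappa2e^{-\ell}\ge e^{-\ell}P(0).
\]
Averaging over the random bits of the algorithm, there is an instance on which it fails with
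probability at least $2/5>1/3$. Thus $T\ge mDJ/4$ whenever \eqref{eq:len} holds and
$\min\{m,J\}\le k$.

\emph{Step 6: the parameters.} Each of the following choices satisfies both conditions, and has
$J\ge1$ because $\ell\ge100$.
\begin{itemize}
\item The plain version with $m=n$ and $J=\min\{k,\lfloor\sqrt K\ell/100\rfloor\}$ gives
$T=\Omega(n\min\{k,\sqrt K\ell\})$.
\item The plain version with $m=k$ and $J=\lfloor\sqrt K\ell/100\rfloor$ gives
$T=\Omega(k\sqrt K\ell)$.
\item If $K\ge50000n$, the version with decoys and $J=\min\{k,\lfloor\ell/3\rfloor\}$ gives
$T=\Omega(nDJ)=\Omega(\min\{k,\ell\}\sqrt\kappa)$.
\end{itemize}
If $K<50000n$, then $\sqrt\kappa=O(n)$, and the third bound follows from the first.
\end{proof}

\section*{Proof of Corollary~\ref{cor:upper}}

\begin{proof}
Since $\mathcal S_\tau\subseteq\mathcal S_0$, Theorem~\ref{thm:upper} applies with this $k$, and
$k\sqrt{\kappa/n}=(1-p)\sqrt{n\kappa}$. If $\ell\ge k$, then $\sqrt{k\ell}\le\ell$. If
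$k\ell\le n$, then $k\sqrt{\kappa/n}\sqrt{k\ell}\le k\sqrt\kappa$. One of these two cases holds
whenever $k\le\sqrt n$. The statements about $W$ follow from
$\mathcal S_{n\varepsilon}\subseteq W\subseteq\mathcal S_0$ and the fact that $W$ only grows.
\end{proof}

\section*{Proof of Corollary~\ref{cor:tight}}

\begin{proof}
Stop Algorithm~\ref{alg:main} after three times the bound of Theorem~\ref{thm:upper}. By Markov's
inequality it succeeds with probability at least $2/3$, so that bound applies to $T$. In the same
way, applying \textsc{Halve} to $P$ a total of $O(\ell+\log\kappa)$ times gives
$T=\tO(\sqrt{n\kappa}\,\ell)$.

In case (a), both minima in Theorem~\ref{thm:lower} equal $k$, and the lower bound matches
Corollary~\ref{cor:upper}.

In cases (b) and (c) we have $\sqrt\kappa\le n$. The first two terms of Theorem~\ref{thm:lower}
add up to at least
\[
\min\{kn+k\sqrt{\kappa/n}\;\ell,\ \sqrt{n\kappa}\;\ell\}.
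\]
In case (b) this matches the smaller of the bound in Corollary~\ref{cor:upper} and
$\tO(\sqrt{n\kappa}\,\ell)$. In case (c), $\ell=\tO(1)$ and
$k\sqrt{\kappa/n}\sqrt k\le k\sqrt\kappa\le kn$. So Theorem~\ref{thm:upper} gives $T=\tO(kn)$, and
the bounds match again.
\end{proof}

\end{document}
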